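\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\zz{\mathbb{Z}}
\def\rr{\mathbb{R}}
\def\nn{\mathbb{N}}
\def\Cobs{\mathcal{C}}
\def\eps{\varepsilon}

\title{The critical stencil radius for the universal observability of conservative semi-discretizations of the wave equation\\[2mm]
\large Le rayon critique du stencil pour l'observabilité universelle des semi-discrétisations conservatives de l'équation des ondes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a single conservative semi-discretization of the wave equation can be observable, uniformly in the mesh size $h$, from every open region satisfying the Geometric Control Condition. Let $r$ be the radius of the stencil, $\Lambda\ge1$ the highest frequency and $\kappa$ the condition number of the mass matrix. If $\kappa r^2\Lambda\to0$, then, whatever the mesh and the scheme, some solutions are trapped in a small ball up to an exponentially small error. For finite difference schemes with $\Lambda=O(1/h)$, this excludes all stencils of radius $o(\sqrt h)$. We prove that the scale $\sqrt h$ is sharp. In a cube, any fixed multiple of $\sqrt h$ suffices, with second order accuracy and no loss of time. In any bounded Lipschitz domain, if $r/\sqrt h\to\infty$, there is one scheme whose observability constants converge to the continuous ones for all times and all Lipschitz regions. This last scheme converges in the norm resolvent sense; no rate is claimed.

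\medskip\noindent\textbf{Résumé.} Tout schéma conservatif pour lequel $\Lambda\ge1$ et $\kappa r^2\Lambda\to0$ admet des solutions piégées dans une petite boule. Pour les différences finies avec $\Lambda=O(1/h)$, le seuil correspondant $r\sim\sqrt h$ est atteint dans un cube. Dans un domaine lipschitzien borné, si $r/\sqrt h\to\infty$, un même schéma restitue à la limite les constantes d'observabilité de tous les ouverts lipschitziens, en tout temps.
\end{abstract}

\section*{Version française abrégée}

Marica et Zuazua \cite{MZ} ont construit des paquets d'ondes presque immobiles pour le schéma centré sur une grille uniforme. Nous montrons qu'aucun changement de maillage quasi uniforme, ni aucun schéma conservatif de stencil fixe, de masse bien conditionnée et de fréquence maximale $O(1/h)$, ne les supprime : on ne peut que les déplacer (Théorème \ref{trap}). Pour les différences finies, l'obstruction persiste tant que le rayon du stencil est $o(\sqrt h)$. Elle disparaît à l'échelle $\sqrt h$ dans un cube (Théorème \ref{cube}), et au-delà de cette échelle dans tout domaine lipschitzien borné (Théorème \ref{general}). Le temps reste continu et l'observation est distribuée.

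\section{Introduction and problem formulation}

Let $\Omega\subset\rr^d$, $d\ge1$, be a bounded connected Lipschitz domain, let $A=-\Delta$ with Dirichlet conditions, and consider
\begin{equation}\label{wave}
\partial_t^2\phi+A\phi=0,\qquad (\phi,\partial_t\phi)|_{t=0}\in H^1_0(\Omega)\times L^2(\Omega).
\end{equation}
The energy $E=\frac12(\|\nabla\phi\|^2+\|\partial_t\phi\|^2)$ does not depend on $t$. Given an open set $\omega\subset\Omega$ and $T>0$, we denote by $\Cobs(\omega,T)\in(0,\infty]$ the best constant in
\[
E\le\Cobs(\omega,T)\int_0^T\!\!\int_\omega|\partial_t\phi|^2\,dx\,dt .
\]
By duality \cite{Li}, it measures the cost of controlling the equation from $\omega$ in time $T$. If $\Omega$ is smooth, it is finite under the Geometric Control Condition (GCC), which requires every generalized ray to meet $\omega$ during $(0,T)$ \cite{RT,BLR}. The same holds in a cube, where the rays unfold into straight lines on a torus.

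By a \emph{conservative scheme} we mean a finite system
\begin{equation}\label{scheme}
M\partial_t^2\phi+K\phi=0,\qquad E_h=\tfrac12\big(\langle M\partial_t\phi,\partial_t\phi\rangle+\langle K\phi,\phi\rangle\big),
\end{equation}
where $M$ and $K$ are Hermitian and positive definite, and each unknown $\phi_i$ is attached to a node $x_i\in\overline\Omega$. The nodes are arbitrary and may coincide. We retain only three numbers $r$, $\kappa$, $\Lambda$:
\[
M_{ij}=K_{ij}=0\ \text{ if }|x_i-x_j|>r,\qquad I\le M\le\kappa I,\qquad \Lambda^2=\max\operatorname{spec}(M^{-1}K).
\]
After scaling the unknowns, the usual finite difference, finite element and symmetric interior penalty methods of fixed order on quasi-uniform meshes satisfy
\begin{equation}\label{usual}
r=O(h),\qquad\kappa=O(1),\qquad\Lambda=O(1/h).
\end{equation}
Put $\|\psi\|_\omega^2=\sum_{x_i\in\omega}|\psi_i|^2$, and let $\Cobs_h(\omega,T)$ be the best constant in
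\[
E_h\le\Cobs_h(\omega,T)\int_0^T\|\partial_t\phi\|_\omega^2\,dt .
\]
We call a family of schemes \emph{universally observable} if $\limsup_{h\to0}\Cobs_h(\omega,T)<\infty$ for every pair $(\omega,T)$ satisfying the GCC.

A \emph{finite difference scheme} has one unknown at each point of $\Omega_h=h\zz^d\cap\Omega$, with $M=I$ and $K=A_h$ real. We identify $\psi$ with the function equal to $h^{-d/2}\psi_i$ on $x_i+[0,h)^d$, which is an isometry into $L^2(\rr^d)$. The scheme is \emph{convergent} if $\|A_h^{-1}-A^{-1}\|\to0$, both operators being extended by zero to $L^2(\rr^d)$. Its solutions, like those of \eqref{wave}, are parametrized by
\begin{equation}\label{halfwaves}
\partial_t\phi=e^{it\sqrt{A_h}}f_++e^{-it\sqrt{A_h}}f_-,\qquad E_h=\|f_+\|^2+\|f_-\|^2 .
\end{equation}

The loss of uniform observability on uniform grids has a long history; see \cite{GLL,IZ,Mi} and the survey \cite{Zu}. Marica and Zuazua \cite{MZ} described, for the centered scheme, wave packets that stay in a ball. They showed that the scheme adds a Schrödinger term of size $h$ to the transport equation, and they singled out the spatial scale $\sqrt h$. Trapped rays on smoothly deformed grids are studied in \cite{BMZ}. Recently, Li and Wang \cite{LW} obtained the lower bound $\exp(ch^{-1+\delta})$, for every $\delta>0$, for fully discrete local discontinuous Galerkin methods on Cartesian grids. These results rest on the dispersion relation of a particular scheme.

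The usual remedies restrict the data by filtering or by a two-grid algorithm \cite{Gl,IZ,Er}, or add a regularization or a viscosity \cite{GLL,Zu}. Conservative remedies include mixed finite elements on an interval or a square \cite{CM,CMM}, the one-dimensional schemes classified in \cite{PC}, and one-dimensional meshes refined towards the observed endpoint \cite{EMZ}. The mixed elements have an ill-conditioned mass matrix, and the refined meshes depend on the position of the observer.

We show that some such price must be paid by every conservative scheme, and we determine it for finite differences. We know of no earlier obstruction valid for all schemes and meshes.

\section{Statement of the main results}

The first result gives localized solutions without any symbol, periodicity or consistency assumption.

\begin{theorem}\label{trap}
There are $c,C>0$, depending only on $d$, with the following property. For every conservative scheme and every $\varrho>0$ there is a point $x_*$, within distance $\varrho$ of a node, such that for each $T>0$ some nonzero solution of \eqref{scheme} satisfies
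\[
\sup_{|t|\le T}\sum_{|x_i-x_*|\ge2\varrho}|\partial_t\phi_i(t)|^2\le Ce^{-c\mathcal N}E_h,\qquad
\mathcal N=\frac{\varrho^2}{2\kappa r^2\Lambda T+\sqrt\kappa\,r\varrho}.
\]
\end{theorem}

\begin{corollary}\label{nogo}
Let $\Omega$ be smooth or a cube. A family of conservative schemes with $\Lambda\ge1$ and $\liminf_{h\to0}\kappa r^2\Lambda=0$ is not universally observable. More precisely, there are a closed ball $B$ and a sequence $h\to0$ such that $\omega=\Omega\setminus B$ satisfies the GCC in some time, while $\Cobs_h(\omega,T)\to\infty$ for every $T$. Under \eqref{usual}, $\Cobs_h(\omega,T)\ge e^{c_T/h}$ for small $h$ in this sequence, with $c_T>0$.
\end{corollary}

The position of the ball depends on the scheme. Adapting the mesh can therefore move the trap into a given observation region, but cannot remove it.

For finite differences with $\Lambda=O(1/h)$, which is the usual CFL restriction, the corollary requires $r\gtrsim\sqrt h$. The next two results show that this scale is the right one.

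\begin{theorem}\label{cube}
Let $\Omega=(0,\pi)^d$, $h=\pi/N$ and $b>0$. For small $h$ there is a convergent finite difference scheme with $r\le b\sqrt h$ and $\Lambda=O(1/h)$ that is universally observable. Its eigenvectors are the sampled functions $\prod_k\sin(n_kx_k)$, and its eigenfrequencies are $|n|(1+O(h^2|n|^2))$.
\end{theorem}

Call an open set $\omega$ \emph{regular} if the $\delta$-neighborhood of $\partial\omega$ has measure $O(\delta)$ as $\delta\to0$. Lipschitz open sets are regular.

\begin{theorem}\label{general}
Let $\Omega$ be a bounded connected Lipschitz domain and let $r_h/\sqrt h\to\infty$. For small $h$ there is a convergent finite difference scheme with $r\le r_h$ and $\Lambda\le2/h$ such that
\[
\lim_{h\to0}\Cobs_h(\omega,T)=\Cobs(\omega,T)\quad\text{in }(0,\infty]
\]
for every regular open set $\omega\subset\Omega$ and every $T>0$.
\end{theorem}

The scheme depends on neither $\omega$ nor $T$, and no data are filtered out. In a smooth domain it is universally observable, because by compactness a set satisfying the GCC contains a regular one that satisfies it in the same time.

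To summarize, consider convergent finite difference schemes with $\Lambda=O(1/h)$ and stencil radius at most $r_h$. \emph{In a cube, a universally observable one exists if and only if $\liminf r_h/\sqrt h>0$. In a smooth domain, one exists if $r_h/\sqrt h\to\infty$, and none exists if $\liminf r_h/\sqrt h=0$.}

The mechanism is the one seen in \cite{MZ}. Near the top of its spectrum, any scheme behaves like a Schrödinger equation whose dispersion coefficient is at most of order $\kappa r^2\Lambda$. For the centered scheme this coefficient is of order $h$. The trap can be removed once it is of order one.

We do not settle the case $r_h\asymp\sqrt h$ in general domains, and we treat neither boundary observation nor time discretization. Theorem \ref{general} is an existence result: we claim no convergence rate and no pointwise consistency for its scheme.

\section{Localized solutions for arbitrary schemes}

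\begin{proof}[Proof of Theorem \ref{trap}]
We combine the IMS localization formula with exponential weights, in the manner of Combes--Thomas \cite{CT} and Davies \cite{Da}. Set
\[
\ell=\sqrt\kappa\,r,\qquad\sigma=2\Lambda T+\varrho/\ell,\qquad P=M-\Lambda^{-2}K,\qquad B=M^{-1}P,
\]
so that $\mathcal N=\varrho^2/(\sigma\ell^2)$ and $0\le P\le M$. The matrix $B$ is self-adjoint for the norm $\|v\|_M^2=\langle Mv,v\rangle$, with spectrum in $[0,1]$. The claim is trivial if $\mathcal N\le1$, so assume $\mathcal N\ge1$. Then $r\le\varrho$.

Let $\psi$ be a real $a$-Lipschitz function, acting by multiplication at the nodes, and let $S\in\{M,P\}$. The function $t\mapsto e^{it\psi}Se^{-it\psi}$ is a trigonometric sum with frequencies in $[-ar,ar]$, bounded in norm by $\kappa$. Bernstein's inequality gives
\begin{equation}\label{bern}
\big\|\partial_t^k(e^{it\psi}Se^{-it\psi})\big\|\le\kappa(ar)^k .
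\end{equation}

\emph{Step 1: the data.} Take $e\ne0$ with $Pe=0$, and let $\chi_x=(1-|\cdot-x|/\varrho)_+$. The double commutator $[\chi_x,[\chi_x,P]]$ involves only nodes of $B(x,2\varrho)$. By \eqref{bern},
\[
\langle P\chi_xe,\chi_xe\rangle=-\tfrac12\langle[\chi_x,[\chi_x,P]]e,e\rangle\le\ell^2\varrho^{-2}\|1_{B(x,2\varrho)}e\|^2 .
\]
The integrals over $x\in\rr^d$ of $\|1_{B(x,2\varrho)}e\|^2$ and of $\|\chi_xe\|^2$ are both constant multiples of $\varrho^d\|e\|^2$. Hence there is $x_*$, independent of $T$, such that $w=\chi_{x_*}e$ is nonzero and $\langle Pw,w\rangle\le C\ell^2\varrho^{-2}\|w\|_M^2$.

Normalize $\|w\|_M=1$, and take $\phi(0)=0$, $\partial_t\phi(0)=e^{-\sigma B}w$. Jensen's inequality gives $2E_h\ge e^{-2C/\mathcal N}\ge e^{-2C}$. Moreover $\partial_t\phi(t)=F(B)w$, where
\[
F(z)=e^{-\sigma z}\cos(\Lambda t\sqrt{1-z})
\]
is entire. Since $|\sqrt{1-z}-1|\le|z|$ for the principal root, we have
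\begin{equation}\label{Fbound}
|F(\zeta^2)|\le\exp\big(-\tfrac\sigma2(\operatorname{Re}\zeta)^2+\tfrac{3\sigma}2(\operatorname{Im}\zeta)^2\big),\qquad|t|\le T.
\end{equation}

\emph{Step 2: the weighted resolvent.} Put
\[
y=\frac{\varrho}{60\sigma\ell}\le\frac1{60},\qquad\delta=\frac y{20},\qquad a=\frac\delta\ell,\qquad\psi=a\operatorname{dist}(\cdot,B(x_*,\varrho)),\qquad S_\psi=e^\psi Se^{-\psi}.
\]
Let $\|v\|_M=1$ and $\Phi(t)=\langle e^{it\psi}Se^{-it\psi}v,v\rangle$. On $\rr$ we have $\Phi\ge0$ and $|\Phi''|\le\delta^2$, so $|\Phi'(0)|\le\delta\sqrt{2\Phi(0)}$. Expanding $\Phi(-i)$ in its Taylor series and using \eqref{bern},
\begin{equation}\label{range}
|\langle S_\psi v,v\rangle-\langle Sv,v\rangle|\le\delta\sqrt{2\langle Sv,v\rangle}+\delta^2 .
\end{equation}
Let $\zeta$ follow the polygonal line through $-iy$, $2-iy$, $2+iy$, $iy$. Then $z=\zeta^2$ winds once around $[0,1]$. Write $p=\langle Pv,v\rangle\in[0,1]$ and $m=\max(\sqrt p,|\zeta|)$. We have $|z-p|=|\zeta-\sqrt p|\,|\zeta+\sqrt p|\ge ym$, so \eqref{range} yields
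\[
|\langle(zM_\psi-P_\psi)v,v\rangle|\ge ym-7\delta m\ge y|\zeta|/2 .
\]
Also $\|M^{-1/2}M_\psi M^{-1/2}\|\le C$ by \eqref{range}. Therefore $e^\psi(z-B)^{-1}e^{-\psi}=(zM_\psi-P_\psi)^{-1}M_\psi$ has $M$-norm at most $C/(y|\zeta|)$.

\emph{Step 3: conclusion.} Since $e^\psi w=w$, Cauchy's formula and \eqref{Fbound} give
\[
\|e^\psi\partial_t\phi(t)\|_M\le\frac Cy\int|F(\zeta^2)|\,|d\zeta|\le C\Big(1+\frac1{y\sqrt\sigma}\Big)e^{3\sigma y^2/2}\le Ce^{\mathcal N/2400},
\]
because $\sigma y^2=\mathcal N/3600$. Outside $B(x_*,2\varrho)$ we have $\psi\ge a\varrho=\mathcal N/1200$. As $M\ge I$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nogo}]
Rays leave sufficiently small balls in a uniform time. Fix $\varrho$ so small that the complement of any closed ball of radius $3\varrho$ satisfies the GCC. Choose a sequence along which $\kappa r^2\Lambda\to0$ and $x_*\to x_0$, and take $B=\overline B(x_0,3\varrho)$. Theorem \ref{trap} gives $\Cobs_h(\omega,T)\ge e^{c\mathcal N}/(CT)$ for small $h$. Here $\mathcal N\to\infty$, and $\mathcal N\gtrsim1/h$ under \eqref{usual}.
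\end{proof}

\section{A scheme of critical radius in the cube}

We prove Theorem \ref{cube}. Grid functions are extended oddly to the torus $(\rr/2\pi\zz)^d$ and expanded in the modes $e^{in\cdot x}$, $n\in(\zz/2N\zz)^d$. We take representatives in $[-N,N]^d$.

\subsection{The dispersion relation}

Let $R=\lfloor bh^{-1/2}/3\rfloor$, $\zeta(\eta)=\operatorname{dist}(\eta,\pi+2\pi\zz)$ and
\[
W(\eta)=R^2(1+R\zeta)^{-3}+R(1+R\zeta)^{-1}.
\]
Then $W(\eta+t)\le(1+R|t|)^3W(\eta)$, $|W'|\le3RW$ and $\int_0^\pi\zeta W\le C$. Also $\zeta W\ge1/8$ when $\zeta\ge R^{-2}$.

Let $J$ be the cube of the Fejér kernel of degree $\lfloor R/3\rfloor$, normalized to have integral one. It satisfies $\int_{-\pi}^\pi(1+R|t|)^3J\le C$. Hence, for a large absolute constant $C_0$, the even trigonometric polynomial $q=C_0\,J*W$ satisfies $8\pi W\le q\le CW$ and $|q'|\le3Rq$. Define
\[
f(\eta)=\int_0^\eta\cos\tfrac t2\,\big(1+q(t)\sin^2\tfrac t2\big)\,dt,\qquad
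\tau(n)=\frac1h\Big(\sum_{k=1}^df(hn_k)^2\Big)^{1/2},
\]
and let $A_h$ be the Fourier multiplier $\tau^2$.

The function $f^2$ is an even trigonometric polynomial of degree at most $2R+3$. Thus $A_h$ is real, preserves oddness in each variable, and has $r\le b\sqrt h$. On $[0,\pi]$ we have $2\sin(\eta/2)\le f\le C$ and $f=\eta+O(\eta^3)$, uniformly in $h$. This proves every assertion except observability.

We shall use the bounds
\begin{equation}\label{fprop}
|f'|\ge1\ \text{ if }\zeta\ge R^{-2},\qquad|f''|\le C(R+\zeta^{-1})|f'|,\qquad-f''(\pi)\asymp R^2,\qquad|f^{(j)}|\le C_jR^j .
\end{equation}
The first holds because $q|\cos\frac\eta2|\ge1$ there, so that $|f'|\ge|\cos\frac\eta2|+\sin^2\frac\eta2$. The next two follow by differentiation, and the last is Bernstein's inequality.

Write $f_k=f(hn_k)$, and let $v=\nabla\tau$ be the group velocity, so $v_k=f_kf_k'/(h\tau)$. If $|hn_k|\le\pi/2$, then $|f_k'|\le C$. Otherwise $|f_k|\asymp h\tau\asymp1$. It follows that $|f_k'|\le C(1+|v|)$, and that $|v|^2\le C\tau$ for $|n|\ge1$. Consequently
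\begin{equation}\label{hess}
\nabla^2\tau=\operatorname{diag}\Big(\frac{f_k}{h\tau}\,hf_k''\Big)+O\Big(\frac{1+|v|^2}\tau\Big)=O(1),\qquad|n|\ge1 .
\end{equation}

\subsection{Observability}

Let $(\omega,T)$ satisfy the GCC. Choose a smooth function $0\le\chi\le1$ on the torus that is positive exactly on the union of the reflections of $\omega$. Then $\int_0^T\chi(x+te)\,dt\ge c_0>0$ for all $x$ and all unit vectors $e$. For Fourier coefficients $\mathbf a=(a_n^\pm)_{n\ne0}$, let $G(\mathbf a)$ be the integral over $(0,T)$ of the grid average of
\[
\chi(x)\Big|\sum_{n,\pm}a_n^\pm e^{in\cdot x\pm it\tau(n)}\Big|^2 .
\]
By \eqref{halfwaves}, it suffices to exclude a sequence with $h\to0$, $\|\mathbf a\|=1$ and $G(\mathbf a)\to0$.

We use the nested localization of Lindner and Seidel \cite{LS}. Let $Q$ range over the boxes of side $2^j\le N$ in frequency space. The sum $2^{-jd}\sum_QG(1_Q\mathbf a)$ is $G(\mathbf a)$ with $\chi$ replaced by a Fejér mean, which differs from $\chi$ by $O(2^{-j})$. So restriction to a suitable box increases the quotient $G(\mathbf a)/\|\mathbf a\|^2$ by at most $C2^{-j}$.

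Apply this successively for decreasing $j$. The supports are nested and have a common point $n_h$. Thus, for each fixed $j$, there are unit vectors supported in $\{|n-n_h|_\infty\le2^j\}$ with
\begin{equation}\label{small}
G\le C2^{-j}+o(1).
\end{equation}
We contradict \eqref{small} by bounding $\liminf G$ from below independently of $j$. After extraction, there are three cases.

\emph{(i) $n_h$ is bounded.} Then $\tau(n)\to|n|$ on each box, and the bound is the observability of the wave equation on the torus under the GCC \cite{RT,BLR}.

In the other cases $\tau(n_h)\to\infty$, so the two signs decouple in the limit. We treat the sign $+$; the other is identical.

\emph{(ii) $|n_h|\to\infty$, $|v(n_h)|\to\infty$ and $v(n_h)/|v(n_h)|\to e$.} By \eqref{hess}, $|\tau(n_h+m)-\tau(n_h+m')|\to\infty$ whenever $(m-m')\cdot e\ne0$. Up to $o(1)$, we may therefore replace $\chi$ by its average along the direction $e$. This average is at least $c_0/T$, so $\liminf G\ge c_0$.

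\emph{(iii) $|n_h|\to\infty$ and $v(n_h)\to v$.} We may assume that $\zeta(hn_{h,k})/h$ is bounded for $k$ in a set $S$ and tends to infinity for $k\notin S$. By \eqref{fprop} and \eqref{hess}, there is $\nu>0$ such that
\[
\tau(n_h+m)-\tau(n_h)\longrightarrow v\cdot m-\nu\sum_{k\in S}m_k^2 .
\]
Up to normalization, the limit of $G$ is the form
\[
g\longmapsto\int_0^T\!\!\int\chi(x-tv)\,|e^{it\nu\Delta_S}g|^2\,dx\,dt,\qquad\Delta_S=\sum_{k\in S}\partial_k^2 .
\]
If $S=\emptyset$, then $|v|\ge1$ by \eqref{fprop}, and the GCC makes this form coercive.

If $S\ne\emptyset$, write $x=(x',x'')$ with $x'=(x_k)_{k\in S}$. By the GCC in a coordinate direction and compactness, there is $\delta\in(0,T)$ with the following property: for each $x''$, we have $\chi(x-tv)\ge\delta$ for $0\le t\le\delta$ and $x'$ in some ball of radius $\delta$. The Schrödinger equation on $(\rr/2\pi\zz)^{|S|}$ is observable in $L^2$ from any ball in any positive time \cite{Ja,Ko}, with a constant that does not depend on the center. Integrating in $x''$ gives coercivity. This proves Theorem \ref{cube}.\qed

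\section{Convergence of the observability constants in general domains}

We prove Theorem \ref{general}. As in two-grid methods \cite{Gl}, the wave is carried by a coarse grid. The remaining unknowns are not discarded. They are arranged in stiff one-dimensional strings, each of which runs through the whole domain. A coarse wave of high frequency places almost all its kinetic energy in the strings, where any open set sees it. This is a local and conservative substitute for the Tychonoff regularization of \cite{GLL}.

We may assume $r_h\to0$. Choose $H\in h\nn$ and $L\in\nn$ with
\[
\sqrt h\ll H\ll r_h,\qquad H^{-1}\ll L\ll h^{-1/2},
\]
and set $N=(H/h)^d$. Note that $N\gg L$.

Until the last step, $\eps\in(0,1)$ is fixed. Constants $C$ do not depend on $\eps$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $h\to0$ and may depend on $\eps$.

\subsection{The strings}

A \emph{cube} is a set $Q=Hk+[0,H)^d$, $k\in\zz^d$, contained in $\Omega$. Since $\Omega$ is Lipschitz, it can be partitioned into \emph{blocks} of diameter at most $CH$, each containing exactly one cube. Each block has between $N$ and $CN$ nodes.

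Let $X_H$ be the span of the functions $1_Q$. An \emph{edge} $e$ is a pair of adjacent cells $Q,Q'$ of the coarse lattice, at least one of which is a cube. For $u\in X_H$ put $(\nabla_Hu)_e=H^{d/2-1}(u|_{Q'}-u|_Q)$. Then $A_H=\nabla_H^*\nabla_H$ is the standard Dirichlet difference Laplacian. We have $\|A_H\|\le4d/H^2$ and, by the discrete Rellich theorem, $\|A_H^{-1}-A^{-1}\|\to0$.

In each block choose a real orthonormal basis of the grid functions supported there and orthogonal to $1_Q$. We call these basis vectors \emph{sites}.

Cut $\Omega$ by a fixed cubic lattice into pieces $U_1,\dots,U_n$ of positive measure and diameter at most $\eps$, and put $\alpha_i=|U_i|/|\Omega|$. Give each block, and its sites, the label $i$ of a piece that it meets. The proportion of sites with label $i$ is $\alpha_i+o(1)$.

\begin{lemma}\label{strings}
For small $h$, the sites can be partitioned into ordered strings $(\chi_{e,j})_{1\le j\le L_e}$ such that:
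\begin{itemize}
\item[(a)] consecutive sites lie in blocks at distance at most $CH$, and $L_e=(1+o(1))L$;
\item[(b)] each edge $e$ has its own string, of length exactly $L$, which starts in the block of a cube of $e$ (the other strings are called free);
\item[(c)] for all $e$, $i$ and $\theta\in[0,\pi)$, the sites with label $i$ carry at least the fraction $\alpha_i-\eps/n$ of the squared norm of the profile $y^\theta_j=\cos((L_e+\frac12-j)\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The itinerary.} We first label the points of $[0,1]$; sets with a similar property appear in \cite{PTZ}. Divide $[0,1]$ into $J\ge2$ equal intervals, and the $l$-th of them into $p_l=J^{2l}$ equal periods. Divide each period in the proportions $\alpha_1,\dots,\alpha_n$, and label the parts accordingly. This gives consecutive intervals $I_1,\dots,I_m$ with labels $i(1),\dots,i(m)$.

Suppose that, for all but $o(L)$ indices $j$, the site $\chi_{e,j}$ has the label of the point $j/L_e$. We claim that (c) then holds if $J$ is large. Put $\vartheta=L_e\min(\theta,\pi-\theta)$ and $t=(L_e+\frac12-j)/L_e$. The density $L_e(y_j^\theta)^2/\|y^\theta\|^2$ is a multiple of $\cos^2\vartheta t$ or of $\sin^2\vartheta t$. It is bounded by $C$ and has Lipschitz constant at most $C(1+\vartheta)$ in $t$. For $\vartheta\ge1$, it is a constant plus a bounded multiple of $\cos2\vartheta t$, whose sum over any interval of indices is at most $CL_e/\vartheta$ in modulus. By these three bounds, the fraction in (c) differs from $\alpha_i$ by at most
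\[
o(1)+C\sum_{l=1}^J\min\Big(\frac1J,\frac{1+\vartheta}{p_l},\frac{p_l}{1+\vartheta}\Big)\le o(1)+\frac CJ .
\]
Fix $J$ with $C/J<\eps/n$. It remains to realize this itinerary.

\emph{Stations.} Let $\Sigma\asymp NH^{-d}$ be the number of sites. We create $\lfloor\Sigma/L\rfloor$ strings. There are $O(H^{-d})=o(\Sigma/L)$ edges, and we reserve one string for each.

For each $k$, assign to every string a $k$-th \emph{station}, which is a block with label $i(k)$. Do this in proportion to the numbers of sites in the blocks, up to rounding, and separately for reserved and free strings. The string of an edge also has an initial station, as prescribed in (b). Each block is a station $O(N/L)$ times, and $O(1)$ times for reserved strings.

\emph{Links.} A Lipschitz domain is a John domain: there are $x_0\in\Omega$, $c>0$ and uniformly Lipschitz paths $\gamma_x:[0,1]\to\Omega$ from $x$ to $x_0$ with $B(\gamma_x(t),ct)\subset\Omega$. For two consecutive stations, containing points $x$ and $x'$, draw $z$ uniformly in the unit ball. Join the stations by the two paths $\gamma_x(t)+ctz$ and $\gamma_{x'}(t)+ctz$. Record the blocks visited at the times $t=0,H,2H,\dots$, and erase loops. This gives a \emph{link} of $O(1/H)$ distinct blocks, with steps at most $CH$. The draws for different links are independent.

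At time $t$, a given block can be reached from only $O((1+t/H)^d)$ blocks, each time with probability $O((1+t/H)^{-d})$. The expected number of links through it is therefore $O(N/(LH))=o(N)$. This number is a sum of independent Bernoulli variables. By Chernoff's bound, it exceeds six times its mean plus $\sqrt N$ with probability at most $2^{-\sqrt N}$. There are $O(H^{-d})$ blocks and $N\ge h^{-1/2}$, so for some draw every block lies on $o(N)$ links.

\emph{Distribution of the sites.} Give each string one site in each block of each of its links. Give each reserved string $L|I_k|+O(1/H)$ sites at its $k$-th station, so that its length is exactly $L$. This uses $o(N)$ sites in every block.

Share the remaining sites of each block among the visits of free strings, in proportion to the weights $|I_k|$, up to rounding. In a block with $N'$ sites the total weight of these visits is $(1+o(1))N'/L$. Each visit thus receives $(1+o(1))L|I_k|$ sites. Order each string along its route. Its links contain $O(1/H)=o(L)$ sites, so it follows the itinerary.
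\end{proof}

\subsection{The scheme}

Write a grid function as $\psi=u+\sum w_{e,j}\chi_{e,j}$ with $u\in X_H$, and put $(\nabla_Hu)_e=0$ for free strings. Define
\begin{equation}\label{form}
\langle A_h\psi,\psi\rangle=\|\nabla_Hu\|^2+\eps^2\|A_Hu\|^2+\frac1{h^2}\sum_e\Big[H\Big|w_{e,1}-\frac{\eps(\nabla_Hu)_e}{\sqrt L}\Big|^2+\sum_{j<L_e}|w_{e,j+1}-w_{e,j}|^2\Big].
\end{equation}
This is a sum of squares of real linear forms, each involving a set of nodes of diameter at most $CH$. Hence $r\le r_h$. For $w\ne0$ we have $2H|w_1|^2+\sum|w_{j+1}-w_j|^2<4\|w\|^2$, and the remaining terms contribute $o(h^{-2})\|u\|^2$. Every eigenfrequency therefore has the form $\mu=\frac2h\sin\frac\theta2$ with $0<\theta<\pi$.

Let $(u_s)$ be an orthonormal eigenbasis of $A_H$, with eigenvalues $s^2$ repeated according to multiplicity, and put $g=\eps s$. Let $Y_s$ consist of the vectors
\[
u=\xi u_s,\qquad w_{e,j}=s^{-1}(\nabla_Hu_s)_e\,w_j,\qquad(\xi,w)\in\mathbb C\times\mathbb C^L .
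\]
These spaces are mutually orthogonal and invariant under $A_h$. On the orthogonal complement of their sum, $u=0$. On $Y_s$, the form \eqref{form} reads
\begin{equation}\label{fiber}
s^2(1+g^2)|\xi|^2+h^{-2}\Big[H|w_1-g\xi/\sqrt L|^2+\sum_{j<L}|w_{j+1}-w_j|^2\Big].
\end{equation}

Define an isometry $V$ on $X_H$ by letting $Vu_s\in Y_s$ be the unit vector with $\xi=(1+g^2)^{-1/2}$ and $w_j=g\xi/\sqrt L$ for all $j$. The form takes the value $s^2$ at $Vu_s$. The range of $V$ and the space $\{u=0\}$ are complementary and orthogonal for the form \eqref{form}. On the latter, the Cauchy--Schwarz inequality along the strings gives $\|\psi\|^2\le CL^2h^2\langle A_h\psi,\psi\rangle$. Hence
\begin{equation}\label{resolvent}
0\le A_h^{-1}-VA_H^{-1}V^*\le CL^2h^2 .
\end{equation}
Since $\|Vu_s-u_s\|\le C\eps s$, we also get
\begin{equation}\label{conv}
\|A_h^{-1}-A^{-1}\|\le C\eps+o(1).
\end{equation}

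\subsection{Wave packets of high frequency}

\begin{lemma}\label{packet}
Let $\psi=(u,w)$ be a unit vector whose frequencies lie in an interval $\mathcal I\subset(\eps^{-2},\infty)$ of length at most $2/\eps$. Uniformly in $\psi$ and $\mathcal I$:
\begin{itemize}
\item[(a)] up to an error of norm $o(1)$, $w$ is a multiple of a profile $y^\theta$ on each string;
\item[(b)] $u$ lies within $C\eps+o(1)$ of a vector that is either zero or an eigenfunction of $A$ with eigenvalue at most $2\eps^{-4}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose an eigenfrequency $\mu=\frac2h\sin\frac\theta2$ in $\mathcal I$. Then $\|h^2(A_h-\mu^2)\psi\|=O(h)$. So on each string
\[
w_{j-1}-2\cos\theta\,w_j+w_{j+1}=F_j\quad(2\le j\le L_e),\qquad w_{L_e+1}:=w_{L_e},
\]
where $F$ has total norm $O(h)$. Solve this recurrence from the end $j=L_e$. The homogeneous solutions are the multiples of $y^\theta$, and the Duhamel kernel $\sin k\theta/\sin\theta$ is bounded by $L_e$. The error is thus $O(hL^2)=o(1)$.

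(b) Without the rank-one term containing $H$, the form \eqref{fiber} has the frequencies $s\sqrt{1+g^2}$ and $\frac2h\sin\frac{k\pi}{2L}$, $0\le k<L$. The gaps between the latter are at least $c/(hL^2)\to\infty$. By interlacing, each $Y_s$ has at most three frequencies in $\mathcal I$. The vectors $u_s$ are orthonormal, so the unit eigenvectors with $|\xi|\le C\eps+o(1)$ together contribute at most $C\eps+o(1)$ to $u$. We call them negligible and identify the others.

Let $(\xi,w)\in Y_s$ be a unit eigenvector with frequency $\frac2h\sin\frac\theta2\in\mathcal I$. Then $w=\beta y^\theta$ for some $\beta$, and we define $w_0$ by the same formula. With $z=4\sin^2\frac\theta2$ and $\sigma=h^2s^2(1+g^2)$, the two remaining equations are
\begin{equation}\label{ends}
H\Big(w_1-\frac{g\xi}{\sqrt L}\Big)=w_1-w_0,\qquad(\sigma-z)\xi=\frac g{\sqrt L}(w_1-w_0),
\end{equation}
where $w_1-w_0=2\beta\sin(L\theta)\sin\frac\theta2$. In particular $\beta\ne0$. Since $|w_1|\le C/\sqrt L$ and $|w_1-w_0|\le C\theta/\sqrt L$,
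\begin{equation}\label{two}
g|\xi|\le C(1+\theta/H),\qquad|z-\sigma|\,|\xi|\le Cg\theta/L .
\end{equation}

Suppose $g>1/\eps$. If $\theta\le H$, the first bound gives $|\xi|\le C\eps$. If $z\le2\sigma$, then $\theta/H\le Cgh/H^2=o(g)$, and it gives $|\xi|\le C\eps+o(1)$. Otherwise the product of the two bounds gives $|\xi|^2\le C/(LH)=o(1)$. In each case the eigenvector is negligible.

Suppose $g\le1/\eps$, and put $\vartheta=L\theta$. The lowest frequency in $Y_s$ is at most $s\le\eps^{-2}$, so it is not in $\mathcal I$. By \eqref{resolvent}, the others have $\vartheta\ge c>0$, and then $\sigma=o(z)$. If $\vartheta\ge\eps^{-2}$, \eqref{two} gives $|\xi|\le Cg/\vartheta\le C\eps$. If $\vartheta\le\eps^{-2}$, eliminating $\xi$ from \eqref{ends} gives
\[
\vartheta\cos\vartheta+g^2\sin\vartheta=o(1).
\]
Thus $|\sin\vartheta|$ is bounded below, and $\eps^2s^2=-\vartheta\cot\vartheta+o(1)$. Across $\mathcal I$, these values of $\vartheta$ vary by $O(hL)=o(1)$. So all non-negligible eigenvectors have the same $s\le\eps^{-2}$, up to $o(1)$. Since $A_H^{-1}\to A^{-1}$ in norm, their contribution to $u$ lies within $o(1)$ of a single eigenspace of $A$.
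\end{proof}

\subsection{End of the proof}

Write $\mathfrak c=1/\Cobs(\omega,T)$. Testing with standing waves shows that
\begin{equation}\label{eig}
\mathfrak c\,\|\varphi\|^2\le T\|\varphi\|^2_{L^2(\omega)}\quad\text{for every eigenfunction $\varphi$ of $A$}.
\end{equation}
Sum this over an orthonormal eigenbasis with the weights $e^{-t\lambda_j}$. The heat kernel is at most $(4\pi t)^{-d/2}$, and its trace is asymptotic to $|\Omega|(4\pi t)^{-d/2}$ as $t\to0$. Hence
\begin{equation}\label{weyl}
\mathfrak c\le T|\omega|/|\Omega| .
\end{equation}

Let $\omega_H$ be the union of the cubes whose blocks lie in $\omega$. Call the label $i$ \emph{observed} if $\operatorname{dist}(U_i,\Omega\setminus\omega)\ge\eps$. Let $\alpha$ be the sum of the $\alpha_i$ over the observed labels, and put $\mathfrak m=\min(\mathfrak c/T,\alpha)$. For small $h$,
\begin{equation}\label{split}
\|\psi\|_\omega^2\ge\|u\|^2_{L^2(\omega_H)}+\sum_{\text{observed sites}}|w_{e,j}|^2 .
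\end{equation}
We assume that
\begin{equation}\label{class}
T\le1/\eps,\qquad|\omega\setminus\omega_H|\le\sqrt H .
\end{equation}
All the errors below are uniform over such pairs $(\omega,T)$. In particular, on bounded subsets of a fixed finite-dimensional space, $\omega_H$ may be replaced by $\omega$ with error $o(1)$.

Consider a solution with $E_h=1$. Write $\partial_t\phi=\sum_\mu e^{i\mu t}\psi_\mu$ with signed frequencies, so that $\sum\|\psi_\mu\|^2=1$. Put $\mathcal O(\phi)=\int_0^T\|\partial_t\phi\|_\omega^2\,dt$.

\emph{Separation of frequencies.} Fix a real $\rho\in C_c^\infty(-1,1)$ with $\int\rho^2=1$, and let $\rho_\tau(\mu)=\sqrt\eps\,\rho(\eps(\mu-\tau))$. As a function of $\mu-\mu'$, the integral $\int\rho_\tau(\mu)\rho_\tau(\mu')\,d\tau$ is the Fourier transform of an even probability density $k$ with $\int|t|k\le C\eps$. Therefore
\[
\widetilde{\mathcal O}(\phi):=\int_\rr\!\int_0^T\Big\|\sum_\mu\rho_\tau(\mu)e^{i\mu t}\psi_\mu\Big\|_\omega^2dt\,d\tau=\int_\rr(1_{(0,T)}*k)\,\|\partial_t\phi\|_\omega^2\,dt
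\]
differs from $\mathcal O(\phi)$ by at most $C\eps$.

Among the first $\lceil\eps^{-2}\rceil$ consecutive bands $\tau_0<|\mu|\le\tau_0+2/\eps$ above $\eps^{-2}$, one carries energy at most $\eps^2$. Deleting it changes $\widetilde{\mathcal O}$ by at most $CT\eps$. What remains is a low part $\phi^\flat$ and a high part $\phi^\sharp$, with energies $E^\flat+E^\sharp\ge1-\eps^2$. No $\rho_\tau$ meets both parts, so $\widetilde{\mathcal O}(\phi^\flat+\phi^\sharp)=\widetilde{\mathcal O}(\phi^\flat)+\widetilde{\mathcal O}(\phi^\sharp)$.

\emph{The high part.} By \eqref{split}, \eqref{eig} and Lemma \ref{strings}(c), every vector as in Lemma \ref{packet} satisfies $\|\psi\|_\omega^2\ge\mathfrak m-C\eps-o(1)$. Each $\rho_\tau$ selects high frequencies of one sign only, so this applies for every $\tau$ and $t$. Thus
\[
\widetilde{\mathcal O}(\phi^\sharp)\ge T(\mathfrak m-C\eps)E^\sharp-o(1).
\]

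\emph{The low part.} Its frequencies are bounded independently of $h$. By \eqref{resolvent} and the continuous functional calculus, $\partial_t\phi^\flat=Vv+o(1)$ on $[0,T]$, where $v=\sum_\pm e^{\pm it\sqrt{A_H}}v_\pm$ has bounded frequencies and energy $E^\flat+o(1)$.

The coarse component of $Vv$ is $(1+\eps^2A_H)^{-1/2}v$. Let $E_1$ be its energy. As $A_H^{-1}\to A^{-1}$, this component is within $o(1)$ of the velocity of a solution of \eqref{wave} with bounded frequencies and energy $E_1+o(1)$. It contributes at least $\mathfrak cE_1-o(1)$ to the time integral of \eqref{split}.

The string component of $Vv$ is constant along each string, so Lemma \ref{strings}(c) applies with $\theta=0$. The integral over $(0,T)$ of its squared norm is
\[
\sum_s\frac{g^2}{1+g^2}\int_0^T|e^{ist}v_{+,s}+e^{-ist}v_{-,s}|^2\,dt\ge T(E^\flat-E_1)-\eps-o(1),
\]
because $|\int_0^Te^{2ist}dt|\le1/s$ and $g^2/(1+g^2)\le\eps s$. Hence $\mathcal O(\phi^\flat)\ge T\mathfrak mE^\flat-C(1+T)\eps-o(1)$.

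\emph{Conclusion.} Adding the two parts, we find $h_\eps>0$ such that, for $h<h_\eps$ and all pairs satisfying \eqref{class},
\begin{equation}\label{final}
1/\Cobs_h(\omega,T)\ge\min(\mathfrak c,T\alpha)-C(1+T)\eps .
\end{equation}
Decrease $h_\eps$ so that the term $o(1)$ in \eqref{conv} is at most $\eps$. Now let $\eps=\eps(h)\to0$ slowly enough that $h<h_{\eps(h)}$. This choice does not involve $\omega$ or $T$, and the resulting scheme is convergent.

Let $\omega$ be regular and $T>0$. The set $\omega\setminus\omega_H$ lies within $CH$ of $\partial\omega$, so \eqref{class} holds for small $h$. Also $\alpha\to|\omega|/|\Omega|$. By \eqref{final} and \eqref{weyl}, $\liminf1/\Cobs_h(\omega,T)\ge\mathfrak c$.

Conversely, take a solution of \eqref{wave} with finitely many frequencies. By convergence of the scheme and \eqref{halfwaves}, its velocity is the limit in $C([0,T];L^2(\rr^d))$ of discrete velocities, and the energies converge. Since $|\partial\omega|=0$, the observations converge too. Such solutions are dense, so $\limsup1/\Cobs_h(\omega,T)\le\mathfrak c$. This proves Theorem \ref{general}.\qed

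\end{document}
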